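# POINTWISE VARIATION OF VISCOSITY APPROXIMATIONS FOR MARKOVIAN PSEUDOCONTRACTIONS IN LEBESGUE SPACES

Claude

*Autonomous unpublished manuscript*

Let $K$ be an order interval in $L^2$, and let $T:K\to K$ be a continuous pseudocontraction which obeys a maximum principle and has a fixed point $x^*$. Let $f:K\to K$ preserve order and be a contraction with constant $\alpha\in[0,1)$ for the norms of $L^1$ and $L^\infty$. For $1<p<\infty$ and $1\le r<\infty$, it is proved that the pointwise $r$-variation of the path $x_t=tTx_t+(1-t)f(x_t)$ is bounded in $L^p$ by $C(p,r,\alpha)\|f(x^*)-x^*\|_p$, for all such data, if and only if $2/(1-\alpha)<p\le r$. At $p=2/(1-\alpha)$ a jump inequality holds, and its exponent is optimal. The variation bound extends to the explicit viscosity iteration when $T$ is Lipschitz and the parameters are suitable powers of $n$.

## 1. Introduction

Let $(\Omega,m)$ be a $\sigma$-finite measure space and $K$ a nonempty closed convex subset of the real space $L^2=L^2(m)$, whose norm and inner product are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. A mapping $T:K\to K$ is a *pseudocontraction* if $A:=I-T$ satisfies $\langle Ax-Ay,x-y\rangle\ge0$ on $K$. Given a contraction $f:K\to K$, the viscosity method approximates a fixed point of $T$ by the path
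$$x_t=tTx_t+(1-t)f(x_t),\qquad 0<t<1,\tag{1.1}$$
or by the iteration
$$z_{n+1}=\mu_n\big(\alpha_nTz_n+(1-\alpha_n)z_n\big)+(1-\mu_n)f(z_n),\qquad z_1\in K.\tag{1.2}$$

For constant $f$, the iteration goes back to Halpern [5] and Schu [14]. Moudafi [12] and Xu [19] treated general $f$ and nonexpansive $T$, and Udomene [17] treated pseudocontractions in a class of reflexive Banach spaces. His conditions on the parameters are met by
$$\alpha_n=(n+1)^{-\sigma},\qquad 1-\mu_n=(n+1)^{-\tau},\qquad \sigma<\tau<\min\{1,2\sigma\},\tag{1.3}$$
and his results contain the following theorem.

**Theorem 1.1** [17, Lemmas 2.3 and 2.5, Theorem 3.2]. *Let $T:K\to K$ be a continuous pseudocontraction with $F(T)\neq\emptyset$. Then (1.1) defines a unique path, which converges in norm, as $t\to1$, to the unique solution of*
$$\tilde x\in F(T),\qquad\langle\tilde x-f(\tilde x),\tilde x-x\rangle\le0\quad\forall x\in F(T).\tag{1.4}$$
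*If $K$ is bounded, $T$ is Lipschitz, and (1.3) holds, then also $z_n\to\tilde x$ in norm.*

Norm convergence does not describe the values $x_t(\omega)$ at a point of $\Omega$. For a finite real sequence $y$, put
$$\mathcal V_r(y)=\max_{n_0<\dots<n_k}\Big(\sum_i|y_{n_i}-y_{n_{i-1}}|^r\Big)^{1/r}.$$
Let $\mathcal N_\lambda(y)$ be the largest number of pairs $i_1<j_1\le i_2<j_2\le\cdots$ with $|y_{j_k}-y_{i_k}|>\lambda$. For a family of functions, these quantities are computed pointwise, and the essential supremum over finite subfamilies is taken.

If $T$ is linear and $f\equiv u$, then $x_t$ is the Abel mean of the orbit of $u$. The basic linear result descends from Lépingle's martingale inequality [10]. It is due to Bourgain [2] and Jones, Kaufman, Rosenblatt, and Wierdl [6] for measure preserving transformations, and appears in the following form in the work of Le Merdy and Xu.

**Theorem 1.2** [9, Theorem 3.1]. *Let $1<p<\infty$, $r>2$, and let $T$ be a positive linear contraction of $L^p$. Then the $r$-variation of the Cesàro means of $\{T^nu\}$ has $L^p$ norm at most $C\|u\|_p$.*

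Krengel [8] showed that Cesàro means can fail to converge almost everywhere for an order preserving map which is nonexpansive in every $L^p$. Wittmann [18] obtained a nonlinear pointwise theorem for the different averages $s_n/n$, where $s_{n+1}=u+Ts_n$. As for norm convergence of viscosity methods with nonexpansive $T$, Suzuki [16] reduced general $f$ to constant $f$, and Kohlenbach and Pinto [7] made the reduction quantitative.

Our aim is to find the exact counterpart of Theorem 1.2 for the path (1.1), when $T$ and $f$ are Markovian in the sense of Section 2. The answer depends on the contraction constant $\alpha$ of $f$, through
$$p_\alpha:=\frac{2}{1-\alpha}.$$
For finite $r$, the $r$-variation is bounded in $L^p$ precisely when $p_\alpha<p\le r$ (Theorems 3.1 and 3.4). In the same range, the bound holds for (1.2) if $T$ is Lipschitz and (1.3) is satisfied (Theorem 3.2).

For the upper bounds, we test the pseudocontraction inequality on a taut string drawn around the path at each point of $\Omega$. Taut strings are familiar in statistics [4]. Uniform approximation by paths of bounded variation was used for martingales by Pisier and Xu [13], and our estimate (2.12) is in the spirit of Łochowski's bounds for Stieltjes integrals [11]. The lower bounds come from linear programming duality. They use a deletion rule known in hysteresis theory as return point memory [15].

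## 2. Preliminaries

From now on $K=\{x\in L^2:k_-\le x\le k_+\}$ is a nonempty *order interval*. The measurable functions $k_\pm$ may be infinite, so that $K=L^2$ is allowed. Relations between functions hold almost everywhere.

A pseudocontraction $T:K\to K$ is called *Markovian* if, for $x,y\in K$ and constants $\epsilon>0$, it obeys the maximum principle
$$x-y\le\epsilon\quad\Longrightarrow\quad Ay\le Ax\ \text{ on }\{x-y=\epsilon\}.\tag{2.1}$$
A mapping $f:K\to K$ is a *Markovian contraction with constant* $\alpha\in[0,1)$ if, for $x,y\in K$ and $\epsilon\geq 0$,
$$x-y\le\epsilon\ \Longrightarrow\ f(x)-f(y)\le\alpha\epsilon,\qquad\quad\|f(x)-f(y)\|_1\le\alpha\|x-y\|_1.\tag{2.2}$$
The first condition says that $f$ preserves order and is $\alpha$-Lipschitz for $\|\cdot\|_\infty$.

Every order preserving self-map of $K$ which is nonexpansive in $L^2$ and $L^\infty$ is a Markovian pseudocontraction. This covers positive Dunford–Schwartz operators and the resolvents of $m$-completely accretive operators [1]. A non-Lipschitz example is $Tx=1-x^{2/3}$ on $\{0\le x\le1\}$, when $m$ is finite. The class is closed under convex combinations.

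Part (i) of the first lemma is a standard interpolation fact (compare [3]).

**Lemma 2.1.** (i) *A Markovian contraction with constant $\alpha$ is $\alpha$-Lipschitz for every norm $\|\cdot\|_p$, $1<p<\infty$.*

(ii) *Let $T$ be a Markovian pseudocontraction, let $A$ be $L$-Lipschitz in $L^2$ with $L\ge 1$, and let $S=I-aA$, where $0<a\le1/(2L)$. Then, for $\epsilon>0$,*
$$x-y\le\epsilon\ \Longrightarrow\ Sx-Sy\le\epsilon,\qquad\|Sx-Sy\|^2\le(1+L^2a^2)\|x-y\|^2.\tag{2.3}$$
*If also $T0=0$, then $\|Tx\|_p\le C(L,p)\|x\|_p$ for $2<p<\infty$.*

*Proof.* (i) Let $x'$ be $x$ truncated to $[y-\epsilon,y+\epsilon]$. Then
$$\int(|f(x)-f(y)|-\alpha\epsilon)_+\le\|f(x)-f(x')\|_1\le\alpha\int(|x-y|-\epsilon)_+.$$
Integrate against $\epsilon^{p-2}d\epsilon$.

(ii) The norm estimate follows from the monotonicity of $A$. Let $d:=\epsilon-(x-y)\ge0$. Since $S(K)\subset K$, we have $Sx-Sy\le\epsilon$ where $k_+-k_-\le\epsilon$.

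Let $E$ be a set of finite measure on which $k_+-k_->\epsilon$. Put $x'=\min\{k_+,y+\epsilon\}$ and $y'=x'-\epsilon$ on $E$, and $x'=x$, $y'=y$ elsewhere. These functions lie in $K$ and differ from $x,y$ by at most $d1_E$. By (2.1), $Ay'\le Ax'$ on $E$, so
$$\|(Ay-Ax)_+1_E\|\le2L\|d1_E\|.$$
As $E$ is arbitrary, $Ay-Ax\le2Ld$ on $\{k_+-k_->\epsilon\}$. This gives $Sx-Sy\le\epsilon$ there too.

If $T0=0$, truncation as in (i) gives $\int(|Sx|-\epsilon)_+^2\le2\int(|x|-\epsilon)_+^2$. Integrate against $\epsilon^{p-3}d\epsilon$, and use $T=I+(S-I)/a$ with $a=1/(2L)$. □

Fix numbers $\theta_1>\dots>\theta_N>\theta_{N+1}=0$. For any sequence $Y$, write
$$\Delta Y_n=Y_n-Y_{n+1},\qquad \overline Y_n=\tfrac12(Y_n+Y_{n+1}),$$
and put $\delta_n=\Delta\theta_n$. Unmarked sums run over $1\le n\le N$.

Let $y\in\mathbb R^N$ and $\epsilon>0$. The *two-sided string* $W=W^\epsilon$ of $y$ is the unique minimizer of $\sum(\Delta W_n)^2/\delta_n$ subject to
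$$W_{N+1}=0,\qquad y_n-\epsilon\le W_n\le y_n+\epsilon\quad(n\le N).$$
The two *one-sided strings* are obtained by keeping only the lower bounds, or only the upper bounds. In each case put
$$\xi_0=0,\qquad\xi_n=\Delta W_n/\delta_n,\qquad\nu_n=\xi_n-\xi_{n-1}.$$

**Lemma 2.2.** *Let $M=\max|y_n|$ and $M_+=\max\{0,y_1,\dots,y_N\}$. The three strings have the following properties.*

(i) *If $\nu_n>0$, then $W_n=y_n-\epsilon$. If $\nu_n<0$, then $W_n=y_n+\epsilon$. A sign does not occur if the corresponding bounds are absent.*

(ii) *Changing all bounds by at most $\eta$ changes each $W_n$ by at most $\eta$. Moreover, $|W_n|\le(M-\epsilon)_+$, and $W_n$ lies in the convex hull of $0,y_1,\dots,y_N$.*

(iii) *With lower bounds only, $\Delta W_n\ge0$ and $W_1=(M_+-\epsilon)_+$.*

(iv) *For every sequence $Y$,*
$$\sum\theta_n\nu_nY_n=\sum\big(\overline Y_n\Delta W_n+\overline\theta_n\xi_n\Delta Y_n\big),\qquad\sum|\Delta W_n|\le\sum\theta_n|\nu_n|.\tag{2.4}$$

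*Proof.* The partial derivative of the energy with respect to $W_n$ is $2\nu_n$, which gives (i).

For (ii), let $W'$ be the second string and $e=(W-W'-\eta)_+$. Where $e_n>0$, (i) gives $\nu_n\le0\le\nu_n'$. Hence
$$0\ge\sum(\nu_n-\nu_n')e_n=\sum(\xi_n-\xi_n')\Delta e_n\ge\sum(\Delta e_n)^2/\delta_n,$$
so $e=0$. The reverse estimate is symmetric. Since $W^\epsilon=0$ for $\epsilon\ge M$, it follows that $|W_n|\le(M-\epsilon)_+$. Truncation to the convex hull preserves the constraints and does not increase the energy, so it leaves $W$ unchanged.

In (iii), $\nu_n\ge0$ gives $\xi_n\ge0$, and truncation at $(M_+-\epsilon)_+$ gives the value of $W_1$.

The identity in (iv) is summation by parts. The inequality follows from $|\xi_n|\le\sum_{k\le n}|\nu_k|$. □

Now let $0\in K$ and $y_1,\dots,y_N\in K$, and form the strings at each point of $\Omega$. By Lemma 2.2(ii), $W_n$ is measurable, lies in $K$, and vanishes outside a set of finite measure. For a Markovian contraction $f$, put
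$$c=f(0),\qquad U_n=f(W_n)-c,\qquad Q=\sum\overline\theta_n\delta_n\|\xi_n\|^2.$$
From (2.2) and Lemmas 2.1(i) and 2.2(i), for all $k,n\le N$,
$$\nu_n\big(f(y_k)-y_n\big)\le\nu_n(c+U_k-W_n)-(1-\alpha)\epsilon|\nu_n|,\tag{2.5}$$
$$\|\Delta U_n\|\le\alpha\delta_n\|\xi_n\|.\tag{2.6}$$
Also, (2.4) yields
$$\sum\theta_n\langle\nu_n,c+U_n-W_n\rangle=\langle c,W_1\rangle-\tfrac12\|W_1\|^2+\sum\langle\overline U_n,\Delta W_n\rangle+\sum\overline\theta_n\langle\xi_n,\Delta U_n\rangle-Q.\tag{2.7}$$

**Proposition 2.3.** *Let $2<p<\infty$, $p\ge p_\alpha$, $y_1,\dots,y_N\in K\cap L^p$, and $0\le g\in L^p$. Suppose that, for every $\epsilon>0$, each of the three strings satisfies*
$$(1-\alpha)\epsilon\sum\|\Delta W_n\|_1+\tfrac12\|W_1\|^2\le\sum\langle\overline U_n,\Delta W_n\rangle+\int g\max_n|W_n|.\tag{2.8}$$
*Then $\|\max_n|y_n|\|_p\le2p\|g\|_p$. Furthermore, with $C=C(p,\alpha)$,*
$$\|\mathcal V_p(y)\|_p\le C\|g\|_p\ \text{ if }p>p_\alpha,\qquad\sup_{\lambda>0}\lambda^p\int\mathcal N_\lambda(y)\le C\|g\|_p^p\ \text{ if }p=p_\alpha.\tag{2.9}$$

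*Proof.* For the string with lower bounds only, $\overline U_n\le U_1$ and $\Delta W_n\ge0$. The sum on the right of (2.8) is therefore at most $\langle U_1,W_1\rangle\le\alpha\|W_1\|^2$. Thus
$$(1-\alpha)\epsilon\int(M_+-\epsilon)_++\big(\tfrac12-\alpha\big)\int(M_+-\epsilon)_+^2\le\int g(M_+-\epsilon)_+.$$
Integration against $\epsilon^{p-3}d\epsilon$ gives
$$\big((1-\alpha)p-1\big)\int M_+^p\le p\int gM_+^{p-1}.$$
Hence $\|M_+\|_p\le p\|g\|_p$. The other one-sided string treats the negative part, so $\|M\|_p\le2p\|g\|_p$.

We turn to the two-sided string, and put $W_0=U_0=0$. For sequences vanishing at $0$ and $N+1$, define
$$\mathcal L(Y)=\sum_{n=0}^N|\Delta Y_n|,\qquad[Y,Z]=\sum_{n=0}^N\overline Y_n\Delta Z_n.$$
Then $[Y,Z]=-[Z,Y]$ and $|[Y,Z]|\le\mathcal L(Z)\max|Y_n|$. Set
$$\ell(\epsilon)=\int\mathcal L(W^\epsilon),\qquad\mathcal A(\epsilon)=\int[U^\epsilon,W^\epsilon],\qquad B(\epsilon)=\int(g+\epsilon)(M-\epsilon)_+.$$
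By Lemma 2.2(ii), $\ell$ is continuous and $\ell(\epsilon)\le2N\int(M-\epsilon)_+$. In particular, $\int_0^\infty\epsilon^{p-2}\ell(\epsilon)\,d\epsilon<\infty$. The bound for $M$ gives
$$\int_0^\infty\epsilon^{p-3}B(\epsilon)\,d\epsilon+\sup_{\epsilon>0}\epsilon^{p-2}B(\epsilon)\le C\|g\|_p^p.\tag{2.10}$$
The sum on the right of (2.8) equals $\mathcal A(\epsilon)+\frac12\langle U_1,W_1\rangle$. Consequently,
$$(1-\alpha)\epsilon\ell(\epsilon)\le\mathcal A(\epsilon)+B(\epsilon).\tag{2.11}$$

Let primes refer to $\epsilon'=\epsilon+\eta$. We have $|W_n-W_n'|\le\eta$. By (2.2), $|U_n-U_n'|\le\alpha\eta$ and $\int\mathcal L(U')\le\alpha\ell(\epsilon')$. Therefore
$$\mathcal A(\epsilon)-\mathcal A(\epsilon')=\int[U-U',W]-\int[W-W',U']\le\alpha\eta\big(\ell(\epsilon)+\ell(\epsilon')\big).$$
Since $W^\epsilon_n\to0$ in $L^2$ as $\epsilon\to\infty$, we have $\mathcal A(\epsilon)\to0$. Summing over fine partitions, we obtain
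$$\mathcal A(\epsilon)\le2\alpha R(\epsilon),\qquad R(\epsilon):=\int_\epsilon^\infty\ell(s)\,ds.\tag{2.12}$$

For any $n_0<\dots<n_k$, the constraints on the string imply
$$\sum_i\big(|y_{n_i}-y_{n_{i-1}}|-2\epsilon\big)_+\le\mathcal L(W^\epsilon).\tag{2.13}$$
It follows that
$$\|\mathcal V_p(y)\|_p^p\le2^{p-1}p(p-1)\int_0^\infty\epsilon^{p-2}\ell(\epsilon)\,d\epsilon,\qquad\frac\lambda2\int\mathcal N_\lambda(y)\le\ell(\lambda/4).$$

Integrating (2.11) against $\epsilon^{p-3}d\epsilon$ and using (2.12) gives
$$\Big(1-\alpha-\frac{2\alpha}{p-2}\Big)\int_0^\infty\epsilon^{p-2}\ell(\epsilon)\,d\epsilon\le C\|g\|_p^p.$$
The coefficient is positive exactly when $p>p_\alpha$. This proves the first estimate in (2.9).

If $p=p_\alpha$, then (2.11) and (2.12) say that
$$-(1-\alpha)\big(\epsilon^{p-2}R(\epsilon)\big)'\le\epsilon^{p-3}B(\epsilon).$$
Moreover, $\epsilon^{p-2}R(\epsilon)\le\int_\epsilon^\infty s^{p-2}\ell(s)\,ds\to0$ as $\epsilon\to\infty$. So (2.10) gives $\epsilon^{p-2}R(\epsilon)\le C\|g\|_p^p$. Then (2.11) gives $\epsilon^{p-1}\ell(\epsilon)\le C\|g\|_p^p$, and the second estimate follows. □

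The remaining two results prepare the lower bounds. An *elementary system* consists of the following data:

- a finite set $\Omega$ with positive masses, and $K=L^2$;
- an order preserving map $T$ with $T0=0$, nonexpansive in $L^2$ and $L^\infty$;
- a map $f(y)=c+\alpha Py$, where $P$ is a positive linear contraction of $L^1$ and $L^\infty$.

Such $T$ and $f$ are Markovian.

**Lemma 2.4.** *Let $\Omega$ and $f$ be as in an elementary system. Let $0\in C_1\subset\dots\subset C_N$ be closed convex sets such that*
$$y,y'\in C_k,\ \epsilon\ge0\quad\Longrightarrow\quad y\wedge(y'+\epsilon),\ (y-\epsilon)\vee y'\in C_k.\tag{2.14}$$
*Let $\Pi_k$ be the metric projection onto $C_k$, and let $v_k$ be the fixed point of $\Pi_kf$. Then $(v_1,\dots,v_N)$ is a limit of tuples $(x_{t_1},\dots,x_{t_N})$, $t_1>\dots>t_N$, taken from the paths of elementary systems with this $\Omega$ and $f$.*

*Proof.* Let $x-x'\le\epsilon$ and $e=(\Pi_kx-\Pi_kx'-\epsilon)_+$. By (2.14), $\Pi_kx-e$ and $\Pi_kx'+e$ lie in $C_k$. Hence
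$$0\le\langle x-x'-\Pi_kx+\Pi_kx',e\rangle\le-\|e\|^2.$$
So $\Pi_k$ preserves order and is nonexpansive in $L^\infty$. For $0<\rho<1/2$, the map
$$T=I-\sum_{j=1}^N\rho^{N+1-j}(I-\Pi_j)$$
is a convex combination of $I$ and the $\Pi_j$, and so defines an elementary system.

Choose $t_k$ with $(1-t_k)/t_k=\rho^{N+3/2-k}$, and put $y=x_{t_k}$. Then
$$f(y)-y=\sum_j\rho^{k-j-1/2}(y-\Pi_jy).$$
Pairing with $y$ shows that $\|y\|\le\|c\|/(1-\alpha)$. For $z\in C_k$ and $j\ge k$, we have $\langle y-\Pi_jy,y-z\rangle\ge\|y-\Pi_jy\|^2$. Thus
$$\langle f(y)-y,y-z\rangle\ge\rho^{-1/2}\|y-\Pi_ky\|^2-O(\rho^{1/2}).$$
As $\rho\to0$, every cluster point $v$ of $y$ lies in $C_k$ and satisfies $\langle f(v)-v,v-z\rangle\ge0$ on $C_k$. Hence $v=v_k$. □

We call a finite real sequence a *word*. For $h>0$ and $n\in\mathbb N$, let $w^{h,n}$ be the word which begins with $0,-h/2,h/2,-h/2$ and then runs $n$ times through the following cycle: up to $h/2$ in $n$ equal steps, and back to $-h/2$ in $n$ equal steps.

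**Proposition 2.5.** *Let $\Phi\ge0$ be a finite function of words, lower semicontinuous on each $\mathbb R^N$ and unchanged when a letter is repeated consecutively. Let $G:\mathbb R\to[0,\infty)$ be even and nondecreasing on $[0,\infty)$. Suppose that*
$$\int\Phi(x_{t_1},\dots,x_{t_N})\,dm\le\int G(c)\,dm\tag{2.15}$$
*for all elementary systems with constant $\alpha$ and all $t_1>\dots>t_N$. Then there is a nondecreasing function $\Gamma:(0,\infty)\to[0,\infty)$ such that, for all $h$ and $n$, $h\Gamma(h)\le2G(2h)$ and*
$$\Phi(w^{h,n})\le10\,G(2h)+2n\Big(\frac{h\Gamma(h)}{p_\alpha}-\int_0^h\Gamma\Big).\tag{2.16}$$

*Proof. Step 1: a pointwise inequality.* Fix $N$ and a finite set $\Lambda$ of triples $\omega=(v,v',c)\in\mathbb R^N\times\mathbb R^N\times\mathbb R$. Regard $v_k,v_k',c$ as functions on $\Lambda$, and put $v_0=0$. Adjoin a point $o$ at which all functions are zero. Define
$$C_k=\Big\{y\in\mathbb R^\Lambda:\ y(\omega)-y(\omega')\le\max_{0\le s\le k}\big(v_s(\omega)-v_s(\omega')\big)\quad\forall\,\omega,\omega'\in\Lambda\cup\{o\}\Big\}.$$
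These are increasing bounded polytopes. They satisfy (2.14), and $0,v_k\in C_k$.

Consider a nonnegative measure $m$ on $\Lambda$ such that
$$\begin{aligned}&\int(c+\alpha v_k'-v_k)(v_k-y)\,dm\ge0&&\text{for every }k\text{ and every vertex }y\text{ of }C_k,\\&m\{v=w\}\ge m\{v'=w\}&&\text{for every }w\in\mathbb R^N\setminus\{0\}.\end{aligned}\tag{2.17}$$
On its support, let $Py(\omega)$ be the mean of $y$ over $\{v=v'(\omega)\}$ if $v'(\omega)\ne0$, and zero otherwise. By the second condition, $P$ is a positive contraction of $L^1$ and $L^\infty$, and $Pv_k=v_k'$. Restrict the sets $C_k$ to the support, and put $f=c+\alpha P$. The first condition then says that $v_k=\Pi_kf(v_k)$. Lemma 2.4 and (2.15) give $\int(G(c)-\Phi(v))\,dm\ge0$.

System (2.17) amounts to finitely many homogeneous linear inequalities in $m$. By Farkas' lemma, there are a function $H\ge0$ on $\mathbb R^N$ with $H(0)=0$, and functions $\varphi_k=\kappa_k(v_k-y_k)$ with $\kappa_k\ge0$ and $y_k\in C_k$, such that on $\Lambda$
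$$\sum_{k=1}^N(c+\alpha v_k'-v_k)\varphi_k+H(v)-H(v')+\Phi(v)\le G(c).\tag{2.18}$$

Suppose that $v_k(\omega)-v_s(\omega)\le v_k(\omega')-v_s(\omega')$ for all $s<k$. The definition of $C_k$ gives $y_k(\omega')-y_k(\omega)\le v_k(\omega')-v_k(\omega)$. Thus $\varphi_k$ is a nondecreasing function of the vector $(v_k-v_s)_{0\le s<k}$. Comparison with $o$ shows that it vanishes at the zero vector.

We need bounds independent of $\Lambda$ and $N$. Let $e$ be the sequence equal to $0$ before $s$ and to $1$ from $s$ on. Applying (2.18) to $(\pm he,0,\pm2h)$ gives
$$\sum_k|\varphi_k(\pm he)|\le G(2h)/h.$$
If $\max|v_k|\le h/2$ and $v$ is constant on $[s,s')$, then $\varphi_k(-he)\le\varphi_k(v)\le\varphi_k(he)$ on that interval. Hence
$$\sum_{s\le k<s'}|\varphi_k(v)|\le2G(2h)/h.\tag{2.19}$$
If such a $v$ has $l$ intervals of constancy, then (2.18) at $(v,0,0)$ gives $H(v)\le G(0)+lG(2h)$.

Each of these bounds holds once $\Lambda$ contains finitely many specified triples. We may therefore take limits along an ultrafilter refining the inclusion order on the sets $\Lambda$. After this, (2.18), (2.19), the bound for $H$, and the properties of $\varphi_k$ hold for all triples.

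*Step 2: removal of the time scale.* Take a word $w=(w_0,\dots,w_l)$ with $w_0=0$, and integers $1<s_1<\dots<s_{l+1}\le N$. Let $v$ equal $0$ before $s_1$, $w_i$ on $[s_i,s_{i+1})$, and $w_l$ from $s_{l+1}$ on. With every limit taken along one fixed free ultrafilter on $\mathbb N$, define
$$\psi(w)=\lim_{s_1}\cdots\lim_{s_{l+1}}\lim_N\sum_{s_l\le k<s_{l+1}}\varphi_k(v),\qquad\widehat H(w)=\lim_{s_1}\cdots\lim_{s_{l+1}}\lim_NH(v).$$
Extend $\psi$ to words with arbitrary first letter by translation invariance. It has the following properties.

(a) $\psi(w)$ is a nondecreasing function of $(w_l-w_i)_{i<l}$. If $w_0=0$ and $\max|w_i|\le h/2$, then $|\psi(w)|\le2G(2h)/h$.

(b) Repeating a letter other than the last does not change $\psi$, and repeating any letter does not change $\widehat H$. Indeed, the repetition only adds a limit in a variable on which the expression does not depend.

(c) $\psi(w)=0$ if $w_l=w_{l-1}$. Indeed, $v$ is then independent of $s_l$ and $s_{l+1}$, and by (2.19) the series $\sum_k|\lim_N\varphi_k(v)|$ converges.

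Let $w_0=0$, $\max|w_i|\le h/2$, and $0\le j_1\le\dots\le j_l\le l$. Take the increasing lattice path from $(0,0)$ to $(l,l)$ whose $i$th horizontal step is at height $j_i$. Reading the letters of $w$ along its two coordinates produces two words of equal length. Both arise from $w$ by repetitions, so they have the same value of $\widehat H$.

Use these two words to define $v$ and $v'$, with the same intervals of constancy, and pass to the limit in (2.18). The terms involving $H$ cancel. By (b) and (c), and by (2.19) for the final interval,
$$\sum_{i=1}^l(c+\alpha w_{j_i}-w_i)\,\psi(w_0,\dots,w_i)+\Phi(w)\le G(c)+2\Big(1+\frac{|c|}h\Big)G(2h).\tag{2.20}$$

*Step 3: identification of $\psi$ on cycles.* We first note a deletion rule. Suppose that two letters occur before the last one, and that all letters placed between them have values between theirs. Then those intermediate letters can be deleted without changing $\psi$. To see this, replace all of them first by the larger and then by the smaller of the two values. By (a), the two results bound $\psi$ from both sides. By (b), both equal the value of $\psi$ after deletion.

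Fix chains $a=y_0<\dots<y_k=b$ and $b=y'_0>\dots>y'_{k'}=a$, and a nonempty word $u$. Consider the word $(u,a,b,a)$ followed by many copies of $(y_1,\dots,y_k,y'_1,\dots,y'_{k'})$. By the deletion rule, the values of $\psi$ along every copy are
$$\psi(u,a,b,y_0,\dots,y_i)\quad(1\le i\le k),\qquad\psi(u,a,y'_0,\dots,y'_i)\quad(1\le i\le k').\tag{2.21}$$
Translate the word to start at zero, apply (2.20) with all $j_i=0$, and let the number of copies tend to infinity. Writing $\psi_i$ for the value at the letter $w_i$, we find that $\sum(c-w_i)\psi_i\le0$ over one copy, for every real $c$. Therefore, over one copy,
$$\sum\psi_i=0,\qquad\sum w_i\psi_i\ge0.\tag{2.22}$$

Each number in (2.21) is nonincreasing in the letters of $u$, while their sum is always zero. Any two choices of $u$ can be padded to the same length and compared with their maximum. So each number in (2.21) is independent of $u$. The choice $u=(a)$ shows that $u$ may be omitted.

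Choosing $u=(a,b')$ with $b'\ge b$ and deleting shows that the first number does not depend on $b\ge y_i$. Choosing $u=(a')$ with $a'\le a$ shows that the second does not depend on $a\le y'_i$. We may thus denote them by $\psi_+(y_0,\dots,y_i)$ and $\psi_-(y'_0,\dots,y'_i)$.

Put $\Gamma(h)=\psi_+(0,h)$ and $\Gamma(0)=0$. The two chains in (2.22) can be chosen independently. Hence the sum of $\psi_+$ along any chain from $a$ to $b$ is $\Gamma(b-a)$, and the sum of $\psi_-$ along any chain from $b$ to $a$ is $-\Gamma(b-a)$. Applying this to initial parts of the chains gives
$$\begin{aligned}\psi_+(y_0,\dots,y_i)&=\Gamma(y_i-y_0)-\Gamma(y_{i-1}-y_0),\\ \psi_-(y'_0,\dots,y'_i)&=\Gamma(y'_0-y'_{i-1})-\Gamma(y'_0-y'_i).\end{aligned}\tag{2.23}$$
The inequality in (2.22), with $k=k'=1$, gives $\Gamma\ge0$. Since $\Gamma(h)=\psi(0,b,0,h)$ for $b\ge h$, property (a) shows that $\Gamma$ is nondecreasing. Since $\Gamma(h)=\psi(0,-\frac h2,\frac h2,-\frac h2,\frac h2)$, it also shows that $h\Gamma(h)\le2G(2h)$.

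*Step 4: the test word.* Apply (2.20) to $w^{h,n}$ with $c=0$. Take $j_1=j_2=j_3=0$. For $i>3$, let $j_i$ be the index at which the current ascent or descent ends.

The first three terms contribute at least $-3G(2h)$. By (2.23), each of the $2n$ ascents and descents contributes
$$\sum_{i=1}^n\Big(\frac{(1+\alpha)h}2-\frac{ih}n\Big)\Big(\Gamma\big(\tfrac{ih}n\big)-\Gamma\big(\tfrac{(i-1)h}n\big)\Big)=\frac hn\sum_{i=0}^{n-1}\Gamma\big(\tfrac{ih}n\big)-\frac{h\Gamma(h)}{p_\alpha}.$$
This is at least $\int_0^h\Gamma-h\Gamma(h)/p_\alpha-2G(2h)/n$. The right side of (2.20) is at most $3G(2h)$, and (2.16) follows. □

## 3. Main results

In Theorems 3.1 and 3.2, $K$ is an order interval in $L^2$ and $T:K\to K$ is a continuous Markovian pseudocontraction with a fixed point $x^*$. The map $f:K\to K$ is a Markovian contraction with constant $\alpha$, and $c=f(x^*)-x^*$. Translation preserves these hypotheses, so we take $x^*=0$ in the proofs.

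**Theorem 3.1.** *The path $x=\{x_t\}$ defined by (1.1) has the following properties.*

(i) *If $2/(1-\alpha)<p\le r<\infty$, then*
$$\|\mathcal V_r(x)\|_p\le C(p,\alpha)\|c\|_p.\tag{3.1}$$

(ii) *For every $\lambda>0$,*
$$\int\mathcal N_\lambda(x)\,dm\le C(\alpha)\,\lambda^{-p_\alpha}\int|c|^{p_\alpha}\,dm.\tag{3.2}$$
*For constant $f$, one may take $p_\alpha=2$ and $C=4$.*

*Proof.* Let $t_1<\dots<t_N$, $y_n=x_{t_n}$, and $\theta_n=(1-t_n)/t_n$. Then $Ay_n=\theta_n(f(y_n)-y_n)$. Let $W$ be any of the three strings. By Lemma 2.2(i) and the maximum principle, $\nu_nAW_n\le\nu_nAy_n$. Since $A$ is monotone and $AW_{N+1}=0$,
$$0\le\sum\langle\xi_n,AW_n-AW_{n+1}\rangle=\sum\langle\nu_n,AW_n\rangle\le\sum\theta_n\langle\nu_n,f(y_n)-y_n\rangle.$$
Insert (2.5) and (2.7), and note that $\sum\overline\theta_n\langle\xi_n,\Delta U_n\rangle\le\alpha Q$ by (2.6). With the inequality in (2.4), this gives
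$$(1-\alpha)\epsilon\sum\|\Delta W_n\|_1+\tfrac12\|W_1\|^2\le\sum\langle\overline U_n,\Delta W_n\rangle+\langle c,W_1\rangle.\tag{3.3}$$
So (2.8) holds with $g=|c|$.

We must check that $y=x_t$ belongs to $L^p$ when $c$ does and $p>2$. Put $e=(y-\epsilon)_+$. By (2.1), $0\le\langle Ae,e\rangle\le\langle Ay,e\rangle$, so $\langle f(y)-y,e\rangle\ge0$. Since $f(y)\le f(e)+\alpha\epsilon$ and $\langle f(e)-c,e\rangle\le\alpha\|e\|^2$, we get
$$(1-\alpha)\int ye\le\int ce.$$
Put $c'=2|c|/(1-\alpha)$, and split the last integral according to whether $y>c'$. This yields $\int y(y-\epsilon)_+\le\int c'(c'-\epsilon)_+$. Integration against $\epsilon^{p-3}d\epsilon$ shows that $y_+\in L^p$. The negative part is symmetric.

Proposition 2.3 now applies, with constants independent of $t_1,\dots,t_N$. Since $\mathcal V_r\le\mathcal V_p$, monotone convergence gives (i), and also (ii) for $\alpha>0$.

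If $\alpha=0$, then $U_n=0$, and (3.3) gives $\epsilon\sum\|\Delta W_n\|_1\le\frac12\|c\|^2$. For the two-sided string with $\epsilon=\lambda/4$, we have $\frac\lambda2\mathcal N_\lambda(y)\le\sum|\Delta W_n|$. Hence $\lambda^2\int\mathcal N_\lambda(x)\le4\|c\|^2$. □

**Theorem 3.2.** *Suppose in addition that $T$ is Lipschitz in $L^2$. Let $z=\{z_n\}$ be generated by (1.2) and (1.3), and put $D_p=\|c\|_p+\|z_1-x^*\|_p$. Then*
$$\|\mathcal V_r(z)\|_p\le CD_p\qquad\text{if }\ 2/(1-\alpha)<p\le r<\infty.$$
*If $\alpha>0$, then also $\int\mathcal N_\lambda(z)\,dm\le C(D_{p_\alpha}/\lambda)^{p_\alpha}$ for every $\lambda>0$. The constants depend only on $p,\alpha,\sigma,\tau$ and the Lipschitz constant of $T$.*

*Proof.* Let $L\ge1$ be a Lipschitz constant of $A$. Put
$$S_n=I-\alpha_nA,\qquad\theta_{n+1}=\frac{1-\mu_n}{\mu_n\alpha_n},\qquad\beta_n=\frac{\theta_n-\theta_{n+1}}{\alpha_n}.$$
Then (1.2) reads
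$$S_nz_n=z_{n+1}-\alpha_n\theta_{n+1}\big(f(z_n)-z_{n+1}\big).\tag{3.4}$$
We have $\theta_n=n^\sigma/(n^\tau-1)$, so that
$$\delta_n\sim(\tau-\sigma)n^{\sigma-\tau-1},\qquad\beta_n=O(n^{2\sigma-\tau-1}),\qquad\beta_{n-1}-\beta_n=O(n^{2\sigma-\tau-2}).$$
By (1.3), it follows that
$$\frac{\delta_{n-1}}{\delta_n}\to1,\qquad\frac{\delta_{n-1}}{\theta_n}\to0,\qquad\frac{\beta_{n-1}}{\theta_n^2}\to0,\qquad\frac{|\beta_{n-1}-\beta_n|+\beta_n\alpha_n^2}{\theta_n\delta_n}\to0.\tag{3.5}$$

Let $\eta=(1-\alpha)/2$. We discard a fixed number of initial terms and renumber, so that (2.3) holds for every $S_n$ and the ratios in (3.5) are as close to their limits as is needed below. By Lemma 2.1, the discarded terms and the new $z_1$ have $L^p$ norm at most $CD_p$. Fix $N\ge2$, reset $\theta_{N+1}=0$, and let $W$ be any of the three strings of $z_1,\dots,z_N$.

For $n<N$, (2.3) and Lemma 2.2(i) give
$$\nu_{n+1}(S_nz_n-S_nW_n)\le\epsilon|\nu_{n+1}|=\nu_{n+1}(z_{n+1}-W_{n+1}).$$
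By (3.4), this means that
$$\nu_{n+1}AW_n\le\theta_{n+1}\nu_{n+1}\big(f(z_n)-z_{n+1}\big)+\beta_n\nu_{n+1}\xi_n.\tag{3.6}$$
Put $u=Az_1-\theta_1(f(z_1)-z_1)$, so that $\|u\|_p\le CD_p$. By the maximum principle,
$$\nu_1AW_1\le\theta_1\nu_1\big(f(z_1)-z_1\big)+\nu_1u.\tag{3.7}$$

The integrals of the left sides of (3.6) and (3.7) add up to
$$\sum_{n<N}\langle\xi_{n+1},AW_n-AW_{n+1}\rangle+\langle\xi_N,AW_N\rangle.$$
The last term is nonnegative. From $\alpha_nA=I-S_n$ and (2.3),
$$\langle\xi_{n+1},AW_n-AW_{n+1}\rangle\ge\beta_n\Big(\langle\xi_{n+1},\xi_n\rangle-\tfrac12\|\xi_{n+1}\|^2-\tfrac12(1+L^2\alpha_n^2)\|\xi_n\|^2\Big).$$
Combining these estimates with (2.5), we obtain
$$(1-\alpha)\epsilon\sum\theta_n\|\nu_n\|_1\le\sum\theta_n\langle\nu_n,c+U_n-W_n\rangle+\sum_{n<N}\theta_{n+1}\langle\nu_{n+1},\Delta U_n\rangle+\langle\nu_1,u\rangle+E,\tag{3.8}$$
where
$$E=\tfrac12\sum_{n<N}\beta_n\big(\|\xi_{n+1}\|^2-\|\xi_n\|^2+L^2\alpha_n^2\|\xi_n\|^2\big).$$
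Summation by parts and (3.5) give $E\le\eta Q$. Here we use that the coefficient of $\|\xi_N\|^2$ in $Q$ is $\theta_N^2/2$.

Substitute (2.7) into (3.8). By (2.6) and (3.5), the terms containing $\Delta U_n$ add up to
$$\begin{aligned}&\overline\theta_N\langle\xi_N,\Delta U_N\rangle+\sum_{n<N}\big\langle\tfrac12\delta_n\xi_n+\theta_{n+1}\xi_{n+1},\Delta U_n\big\rangle\\&\qquad\le\frac\alpha2\theta_N^2\|\xi_N\|^2+\frac\alpha2\sum_{n<N}\delta_n\big(\theta_n\|\xi_n\|^2+\theta_{n+1}\|\xi_{n+1}\|^2\big)\le(\alpha+\eta)Q.\end{aligned}$$
Since $\alpha+2\eta=1$, these terms and $E$ are absorbed by the term $-Q$ in (2.7). Thus (2.8) holds with $g=|c|+2|u|/\delta_1$, which does not depend on $N$.

Apply Proposition 2.3 and let $N\to\infty$. The discarded terms affect only a fixed number of increments, each at most $2\sup_n|z_n|$. This supremum has $L^p$ norm at most $CD_p$ by the same proposition, and both estimates follow. □

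**Corollary 3.3.** *Under the hypotheses of Theorem 3.1, let $c\in L^p$ for some finite $p\ge p_\alpha$. Then, for every sequence $t_n\to1$, $x_{t_n}$ converges almost everywhere to the solution $\tilde x$ of (1.4). Under the hypotheses of Theorem 3.2, if $D_p<\infty$ for some finite $p>p_\alpha$, then $z_n\to\tilde x$ almost everywhere.*

*Proof.* At almost every point there are only finitely many jumps exceeding any given size, so the pointwise limits exist. It remains to identify the limits in norm. For the path, Theorem 1.1 does this.

For the iteration, let $\zeta_n$ be the point of the path with $(1-t)/t=\theta_{n+1}$. It is fixed by $\mu_nS_n+(1-\mu_n)f$. For large $n$, this map has Lipschitz constant at most $1-\frac12(1-\alpha)(1-\mu_n)$, by (2.3) and (1.3). Monotonicity of $A$ gives
$$(1-\alpha)\theta_{n+1}\|\zeta_n-\zeta_{n+1}\|\le\delta_{n+1}\|f(\zeta_{n+1})-\zeta_{n+1}\|.$$
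Hence $\|\zeta_n-\zeta_{n+1}\|=O(1/n)=o(1-\mu_n)$. Since $\sum_n(1-\mu_n)=\infty$, it follows that $\|z_n-\zeta_n\|\to0$. So $z_n\to\tilde x$ in norm. □

The last theorem shows that the exponents in Theorem 3.1 cannot be improved, even for nonexpansive $T$ and affine $f$.

**Theorem 3.4.** *Let $0\le\alpha<1$.*

(i) *Let $1<p<\infty$ and $1\le r<\infty$. If $\|\mathcal V_r(x)\|_p\le C\|c\|_p$ holds with one constant $C$ for all elementary systems with constant $\alpha$, then $2/(1-\alpha)<p\le r$.*

(ii) *There is $D=D(\alpha)$ such that, for every $\lambda\in(0,1/4]$, some elementary system with constant $\alpha$ on a probability space satisfies*
$$\int e^{|c|}\,dm\le D,\qquad m\big\{\mathcal N_\lambda(x)\ge\lambda^{-2/(1-\alpha)}\big\}\ge1/D.$$

*Proof.* For a function $\Gamma$ supplied by Proposition 2.5, put $J(h)=\int_0^h\Gamma$. Then, almost everywhere,
$$\big(h^{-p_\alpha}J(h)\big)'=h^{-p_\alpha-1}\big(h\Gamma(h)-p_\alpha J(h)\big).\tag{3.9}$$

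(i) Apply the proposition with $\Phi=\mathcal V_r^p$ and $G(c)=C^p|c|^p$. Since $\Phi(w^{h,n})\ge h^pn^{p/r}$, there is a constant $C_0$ such that
$$h^p\big(n^{p/r}-C_0\big)\le\frac{2n}{p_\alpha}\big(h\Gamma(h)-p_\alpha J(h)\big)\qquad(h>0,\ n\in\mathbb N).$$
Letting $n\to\infty$ shows that $p\le r$. Fixing $n$ with $n^{p/r}>C_0$ gives $h\Gamma(h)-p_\alpha J(h)\ge\gamma h^p$ for some $\gamma>0$ and all $h$. By (3.9) and $J\ge0$,
$$J(1)\ge\gamma\int_0^1h^{p-p_\alpha-1}\,dh.$$
The left side is finite, so $p>p_\alpha$.

(ii) Take $\Phi=D\,1_{\{\mathcal N_\lambda\ge\lambda^{-p_\alpha}\}}$ and $G(c)=e^{|c|}$. The function $\Phi$ is lower semicontinuous, because jumps are defined by strict inequalities. Suppose that (2.15) holds.

Letting $n\to\infty$ in (2.16) gives $h\Gamma(h)\ge p_\alpha J(h)$. By (3.9), $h^{-p_\alpha}J(h)$ is nondecreasing. Also $J(1)\le\Gamma(1)\le2e^2$. For $h=2\lambda$, we therefore have
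$$h\Gamma(h)\le J(2h)\le2e^2(4\lambda)^{p_\alpha}.$$
With this $h$ and $n=\lceil\lambda^{-p_\alpha}\rceil$, inequality (2.16) gives $D\le10e+4e^24^{p_\alpha}$.

Choose $D$ larger than this number. Then (2.15) fails, so some elementary system satisfies
$$D\,m\{\mathcal N_\lambda(x)\ge\lambda^{-p_\alpha}\}>\int e^{|c|}\,dm\ge m(\Omega).$$
Normalizing $m$ gives both assertions. □

**Remarks 3.5.** (A) For constant $f$ and finite $r$, the exact range is $2<p\le r$, while Theorem 1.2 allows all $1<p<\infty$ and $r>2$. For general $f$, the threshold $2/(1-\alpha)$ shows that the reduction to constant $f$, available for norm convergence [7, 16], cannot preserve the pointwise variation exponent.

(B) Theorem 3.2 covers the parameters $\sigma=1/3$, $\tau=1/2$ proposed in [17], and does not require $K$ to be bounded. Theorem 3.1 needs no modulus of continuity for $T$.

(C) Optimality is proved here for the path (1.1), and is not claimed for the iteration with the particular parameters (1.3). The systems in Theorem 3.4 are obtained by duality and are not explicit.
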